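\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\defn}[1]{\textbf{\textit{#1}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\link}{\leftrightarrow}

\title{Motion Planning with Reversible Gadgets that are Deterministic or
Abelian: Paths, Matchings, or PSPACE-completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify 1-player motion planning for every finite set of reversible gadgets,
each of which is deterministic or abelian, and whose transitions join distinct
locations. An abelian gadget is one whose state depends only on the net flow
through its locations; it may give the agent a choice of exits. The previous
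characterization required deterministic gadgets made of tunnels. We give two
local conditions. If all the gadgets satisfy the first, the problem is in NL. If
all satisfy the second, they behave as even delta-matroids, and a blossom
algorithm solves the problem in polynomial time. Otherwise the problem is
PSPACE-complete. For gadgets with at most three locations, the classification
also holds in the plane.
\end{abstract}

\section{Introduction}

A basic aim in the study of \defn{motion planning} is to find where simple
puzzles pass from polynomial time to PSPACE-completeness. The
motion-planning-through-gadgets framework \cite{DGLR,DHL} poses this question for
many puzzles at once: an agent walks through a network of finite-state
\defn{gadgets}, changing their states as it goes, and tries to reach a goal.
Demaine, Hendrickson, and Lynch \cite{DHL} answered it for gadgets that are
reversible, deterministic, and made of disjoint tunnels. Such a gadget gives a
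PSPACE-complete problem if its tunnels interact, and a problem in NL otherwise.

Concrete puzzles do not always supply gadgets of that form. When Ani et
al.\ \cite{Pull} proved hardness of pulling blocks under gravity, optional
pulling led them to a gadget with a choice, the nondeterministic locking
2-toggle. Forced pulling led them to a gadget that is not made of tunnels, the
3-port self-closing door. Each needed its own hardness proof. This raises the
question of how choices and junctions move the boundary between easy and hard
gadgets. In this paper, we answer it for two broad families of reversible gadgets.

A gadget has finitely many \defn{states} and \defn{locations}. A
\defn{transition} $(q,a)\to(q',b)$ lets the agent enter at $a$ in state $q$ and
leave at $b$, putting the gadget in state $q'$. \emph{Throughout, we require
$a\ne b$}, as is automatic for tunnels. We consider the following properties:
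\begin{enumerate}
\item \textbf{Reversible:} the reverse of each transition is a transition.
\item \textbf{Deterministic:} at most one transition starts at each pair $(q,a)$.
\item \textbf{Abelian:} any two legal sequences of transitions that start in the
same state and have the same \defn{net flow} end in the same state. The net flow
records entrances minus exits at each location, and the agent may reenter
anywhere between transitions.
\end{enumerate}
Call a gadget \defn{admissible} if it is reversible, and is deterministic or
abelian. Write $a\to_q b$ if zero or more transitions, each starting where the
last ended, take the agent from $(q,a)$ to location $b$. We call this a
\defn{traversal}. In an admissible gadget the resulting state is unique, and we
denote it by $q\cdot ab$. Our two conditions limit what one traversal can change:
\begin{itemize}
\item A gadget is \defn{path-like} if, whenever $a\to_q b$ and $a\not\to_q d$,
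every location $c$ satisfies $c\to_q d\iff c\to_{q\cdot ab}d$.
\item A gadget is \defn{undirected} if every relation $\to_q$ is symmetric, and
so defines a graph on the locations. It is \defn{matching-like} if moreover,
whenever $a\to_q b$, every other location adjacent to neither $a$ nor $b$ in $q$
has the same neighbors in $q$ and $q\cdot ab$.
\end{itemize}
Both can be checked in polynomial time from the list of transitions.

\begin{theorem}\label{thm:main}
Let $\mathcal G$ be a finite set of admissible gadgets. Then 1-player motion
planning with $\mathcal G$, with arbitrary connection graphs, is
\begin{enumerate}
\item in NL if every gadget in $\mathcal G$ is path-like;
\item in P if every gadget in $\mathcal G$ is matching-like; and
\item PSPACE-complete in all other cases.
\end{enumerate}
If every gadget has at most three locations, the same holds for planar motion
planning with reflections of gadgets allowed.
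\end{theorem}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\textbf{Reversible gadgets} & \textbf{Our result} & \textbf{Previous results}\\
\hline
deterministic & NL or PSPACE-complete & tunnels \cite{DHL}; spinners, forks \cite{DGLR}\\
deterministic or abelian & NL, P, or PSPACE-complete & as above\\
same, $\le3$ locations, planar & NL, P, or PSPACE-complete & partial, for two states \cite{DGLR}
\end{tabular}
\caption{The classification. All transitions join distinct locations.}
\label{tab}
\end{table}

Table~\ref{tab} compares the theorem with earlier work. For deterministic
gadgets, the second case is contained in the first, so we obtain a dichotomy with
no tunnel assumption. With choices, the second case is new. Its basic example is
the \defn{matching gadget}, which has locations and states $1,2,3$, and
transitions $(i,j)\to(j,i)$ and $(i,i)\to(j,j)$ for all $i\neq j$. It acts as a
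vertex whose $i$th edge is matched, and the agent traces an augmenting path. The
1-toggle, a tunnel whose direction flips on each use, is path-like but not
matching-like, and the matching gadget is the opposite. So each is easy alone,
and together they are PSPACE-complete. Among deterministic reversible tunnel
gadgets, two easy gadgets never combine in this way \cite{DHL}.

The two gadgets of \cite{Pull} are not themselves admissible: one is
irreversible, and the other offers a choice of state instead of a choice of exit.
We do use two ideas found there. A simulation may permit extra moves that cannot
help the agent, and an agent can be made to unlock its own exit as it enters.
Theorem~\ref{thm:nl} and Lemmas~\ref{lem:tight} and~\ref{lem:directed} adapt
arguments from \cite{DHL}. The main new difficulty is that, without tunnels, an
agent who finds a passage closed may be diverted into another passage.
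Delta-matroids mark a similar boundary in Boolean constraint satisfaction with
two occurrences per variable \cite{Feder}, and our polynomial-time algorithm
calls the one of Kazda, Kolmogorov, and Rol\'inek \cite{KKR}. The word
``abelian'' is borrowed from a related notion for networks of automata \cite{BL}.

Section~\ref{sec:path} treats path-like gadgets. In Section~\ref{sec:hard}, we
show that any other admissible gadget is hard when combined with a 1-toggle. In
Section~\ref{sec:toggle}, we build a 1-toggle from any admissible gadget that is
not matching-like. Section~\ref{sec:match} treats matching-like gadgets, and
Section~\ref{sec:final} assembles the proof and handles planarity.

\section{Path-like Gadgets are in NL}\label{sec:path}

In this section, we recall the model and prove the first case of
Theorem~\ref{thm:main}.

\subsection{1-player Motion Planning}

A \defn{system} consists of copies of gadgets in specified initial states and a
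\defn{connection graph} on their locations. The agent moves freely within each
connected component of this graph, which we call a \defn{node}. A
\defn{configuration} lists the states of all the copies. \defn{1-player motion
planning} asks whether the agent can get from a node $s$ to a node $t$. In the
\defn{planar} version, each gadget has a cyclic order on its locations, and the
system must be drawn without crossings; gadgets may be reflected.

We write $(q,a)\link(q',b)$ for a transition together with its reverse. The
\defn{1-toggle} has only the transitions $(0,x)\link(1,y)$. The \defn{locking
2-toggle} has only the transitions $(0,x_i)\link(i,y_i)$ for $i=1,2$.

\begin{theorem}[{\cite[Lemma 1, Theorems 6 and 10]{DHL}}]\label{thm:dhl}
1-player motion planning with any finite set of gadgets is in PSPACE. With the
locking 2-toggle it is PSPACE-complete, even in the plane and for any cyclic
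order of the four locations.
\end{theorem}

The transitions of a reversible gadget form an undirected graph on
state--location pairs. If the gadget is admissible, each \defn{component} of this
graph contains each location at most once. Thus
\begin{equation}\label{eq:comp}
\text{if } a\to_q b, \text{ then for all } d:\qquad
a\to_q d\iff b\to_{q\cdot ab}d ,
\end{equation}
and the two traversals end in the same state. In particular, an agent that steps
out at a dead end and reenters has gained nothing. So we can discard a location
by leaving it unconnected, and we do so with all locations that a construction
does not mention.

\subsection{Proof of Containment in NL}

\begin{theorem}\label{thm:nl}
1-player motion planning with a finite set of admissible path-like gadgets is
in NL.
\end{theorem}

\begin{proof}
For a configuration $C$, let $\Gamma(C)$ be the directed graph on the nodes with
one arc for each available traversal. It suffices to show that an agent at $p$
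can reach $t$ if and only if $\Gamma(C)$ has a path from $p$ to $t$.

Suppose a traversal from $p$ changes $C$ to $C'$. Because the gadget is
path-like, each arc that appears or disappears has its head at $p$ or at an
out-neighbor of $p$ in $\Gamma(C)$. Hence no arc of $\Gamma(C')$ leaves the set
of nodes reachable from $p$ in $\Gamma(C)$. By induction, the agent never leaves
that set. Conversely, let $p=p_0,p_1,\dots,p_k=t$ be a shortest path, and let the
agent follow its first arc. The remaining arcs survive, because their heads
$p_2,\dots,p_k$ are at distance at least two from $p$. By induction on $k$, the
agent reaches $t$.
\end{proof}

\section{With a 1-toggle, Every Other Admissible Gadget is PSPACE-complete}
\label{sec:hard}

In this section, we build a locking 2-toggle from 1-toggles and an admissible
gadget that is not path-like. We know only a few transitions of such a gadget, so
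we must keep the agent away from all the others.

\subsection{Partial Gadgets}

In a \defn{partial gadget}, some state--location pairs are matched by
\defn{links} $(q,a)\link(q',b)$, some are \defn{dead}, meaning that no transition
starts there, and the rest are \defn{unspecified}. The 1-toggle and the locking
2-toggle are partial gadgets with nothing unspecified.

A \defn{construction} is a system with some nodes designated as \defn{ports}. A
\defn{visit} is a walk from a port to a port with no port in between. A
construction \defn{simulates} a partial gadget if its ports correspond to the
locations, and each state $q$ has a set $[q]$ of configurations, one of them
\defn{standard}, such that the following hold.
\begin{enumerate}
\item[(S1)] Each link, in each direction, is carried out by a visit between the
standard configurations.
\item[(S2)] If $(q,a)$ is specified, every visit that starts at $a$ in $[q]$
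ends at $a$ in $[q]$, or ends at $b$ in $[q']$ where $(q,a)\link(q',b)$.
\end{enumerate}
When we list $[q]$, its standard member comes first.

A construction may contain partial gadgets, provided that an agent starting as in
(S2) never has the opportunity to enter an unspecified pair during its visit.
Simulations then compose. To see this, replace each partial gadget by a
construction simulating it, and split a walk into visits to these inner
constructions. By (S2) and induction, each such visit either follows a link or
changes neither the location nor the represented state. So the walk projects to
a legal walk through the partial gadgets. Conversely, (S1) lifts every legal
walk. For the same reason, any set of gadgets that simulates the locking 2-toggle
is PSPACE-hard.

We use two intermediate partial gadgets.

\paragraph{Gate.} A \defn{gate} has locations $a,b,c,d$ and links
\[
(\st{open},a)\link(\st{closed},b),\qquad (\st{open},c)\link(\st{passed},d).
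\]
In a \defn{tight} gate, $(\st{closed},c)$ is dead. A \defn{leaky} gate instead
has the link $(\st{closed},c)\link(\st{leaked},a)$. All other pairs are
unspecified.

\paragraph{Sequencer.} A \defn{sequencer} has locations $m,a,d$ and links
\[
(0,m)\link(1,a),\qquad (1,m)\link(2,d).
\]
The pair $(2,a)$ is either dead or linked to $(3,m)$. All other pairs are
unspecified.

\subsection{From Gates to the Locking 2-toggle}

We write $G.x$ for location $x$ of the copy $G$. To \defn{guard} a location is
to put a 1-toggle between it and a port. The guard is \defn{inward} when it can
be crossed from the port, and \defn{outward} otherwise.

\begin{lemma}\label{lem:tight}
Tight gates and 1-toggles simulate the locking 2-toggle.
\end{lemma}

\begin{proof}
Take two open gates $G_1,G_2$. For $i=1,2$, connect $G_i.d$ to $G_{3-i}.a$.
Attach port $x_i$ to $G_i.c$ by an inward guard, and port $y_i$ to $G_{3-i}.b$ by
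an outward guard. This is state $0$, in which the guards make $y_1$ and $y_2$
dead. From $x_i$, the only route passes $G_i$, closes $G_{3-i}$, and ends at
$y_i$. In the resulting state $i$, the guards make $x_i$ and $y_{3-i}$ dead, and
the closed gate makes $x_{3-i}$ dead. From $y_i$, the agent can only retrace the
route.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[g/.style={draw,minimum size=7mm},l/.style={font=\scriptsize}]
\node[g] (G) at (0,0) {$G$};
\node[g] (K) at (-1.7,2.7) {$K$};
\node[g] (M) at (1.7,2.7) {$M$};
\node[g] (H) at (3.3,0.6) {$H$};
\node[circle,fill,inner sep=1.6pt,label=below:$z$] (z) at (-3.3,0.6) {};
\draw (G)--(z) node[l,pos=.1,below]{$a$};
\draw (G)--(K) node[l,pos=.12,left]{$b$} node[l,pos=.88,right]{$b$};
\draw (G)--(M) node[l,pos=.12,right]{$c$} node[l,pos=.88,left]{$a$};
\draw (G)--(H) node[l,pos=.1,below]{$d$} node[l,pos=.9,below]{$c$};
\draw (z)--(K) node[l,pos=.88,left]{$c$};
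\draw (K)--(M) node[l,pos=.08,above]{$a$} node[l,pos=.92,above]{$b$};
\draw (M)--(H) node[l,pos=.12,right]{$c$} node[l,pos=.88,left]{$a$};
\draw[->,thick] (-5.2,0.6) node[left]{port $a$} -- (z)
  node[l,midway,above]{1-toggle};
\draw (K)--(-3.4,3.3) node[l,pos=.15,above]{$d$} node[left]{port $b$};
\draw (H)--(5,1.3) node[l,pos=.15,above]{$d$} node[right]{port $d$};
\draw (H)--(5,-0.1) node[l,pos=.15,below]{$b$} node[right]{port $c$};
\end{tikzpicture}
\caption{A tight gate made from four leaky gates. Location $M.d$ is unconnected.}
\label{fig}
\end{figure}

\begin{lemma}\label{lem:leaky}
Leaky gates and 1-toggles simulate a tight gate.
\end{lemma}

\begin{proof}
Take leaky gates $G,K,M,H$, as in Figure~\ref{fig}, with connections
\[
G.b-K.b,\qquad K.a-M.b,\qquad M.a-G.c,\qquad H.a-M.c,\qquad G.d-H.c .
\]
A node $z$ contains $G.a$ and $K.c$, and is attached to port $a$ by a guard.
Ports $b,c,d$ are $K.d$, $H.b$, $H.d$, respectively. Let $\alpha$ be the
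configuration of the gates with $G$ open and the other three closed. The links
give the following routes, where $G{:}ab$ means crossing $G$ from $a$ to $b$.
Routes 1 and 2 define the configurations $\beta$ and $\gamma$.
\begin{center}
\begin{tabular}{clll}
 & start & steps & end\\ \hline
1 & $z$ in $\alpha$ & $G{:}ab,\ K{:}ba,\ M{:}ba,\ G{:}ca$ & $z$ in $\beta$\\
2 & $z$ in $\beta$ & $K{:}cd$ & port $b$ in $\gamma$\\
3 & $z$ in $\alpha$ & $K{:}ca,\ M{:}ba,\ G{:}cd,\ H{:}ca,\ M{:}cd$ & dead end\\
4 & port $c$ in $\alpha$ & $H{:}ba,\ M{:}ca,\ G{:}cd,\ H{:}cd$ & port $d$\\
5 & port $c$ in $\beta$ or $\gamma$ & $H{:}ba,\ M{:}cd$ & dead end
\end{tabular}
\end{center}
Every node in the interior of a route has exactly two locations, so there the
agent can only continue or retreat. At $z$, the gates are in $\alpha$ or $\beta$.
Entering $G.a$ then follows route 1 in one direction or the other, and entering
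$K.c$ follows route 3 or route 2. Thus the table lists all possible movement
apart from crossing the guard, and no unspecified pair is ever available.

Let $[\st{open}]=\{\alpha,\beta\}$ with the guard inward, let
$[\st{closed}]=\{\gamma\}$ with the guard outward, and let $[\st{passed}]$
consist of the configuration at the end of route 4. Conditions (S1) and (S2) can
now be read from the table.
\end{proof}

\begin{lemma}\label{lem:seq}
Two copies of a sequencer simulate a tight or leaky gate.
\end{lemma}

\begin{proof}
Connect $S_1.m$ to $S_2.m$. Let ports $a,b,c,d$ be $S_2.a$, $S_1.d$, $S_1.a$,
$S_2.d$, respectively. Represent $\st{closed}$, $\st{open}$, $\st{passed}$ by the
pairs of states $(2,0)$, $(1,1)$, $(0,2)$. Each of the two required links is a
route of two steps with no branches. If the sequencer's pair $(2,a)$ is dead, the
gate is tight. Otherwise, entering port $c$ in $(2,0)$ leads to port $a$ in
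$(3,1)$, and the gate is leaky.
\end{proof}

\subsection{Proof of PSPACE-hardness}

\begin{theorem}\label{thm:hard}
Any admissible gadget $G$ that is not path-like, together with the 1-toggle,
simulates the locking 2-toggle.
\end{theorem}

\begin{proof}
By the three lemmas above, it suffices to simulate a gate or a sequencer. Take a
traversal $a\to_q b$ that violates the path-like condition, and put
$q'=q\cdot ab$. By \eqref{eq:comp}, we may exchange $(q,a)$ with $(q',b)$. So we
may assume that some $c$ and $d$ satisfy
\[
a\not\to_q d,\qquad b\not\to_{q'}d,\qquad c\to_q d,\qquad c\not\to_{q'}d .
\]
Then $a,b,c,d$ are distinct, except that possibly $c=b$. During a visit to a
single guarded copy of $G$, the agent stays in one component of $G$. It can leave
only where it entered, through an outward guard, or at an unguarded port.

\paragraph{Case 1: $c=b$.} Guard $a$ and $d$, and let $b$ be the port $m$. Let
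state $0$ be $q'$ with both guards outward. From $m$, the only other exit is $a$.
Taking it gives state $1$, which is $q$ with the guard at $a$ inward. From $m$,
the only other exit is now $d$. Taking it gives state $2$, with both guards
inward. From $a$ in state $2$, the only other possible exit is $m$, and if it is
available we call the result state $3$. In each case, a visit in the opposite
direction sees the same component and the same blocked exits. This is a sequencer.

\medskip
In the remaining cases, guard all four locations. Let $O$ be the configuration
with $G$ in state $q$, the guards at $a,c$ inward, and the guards at $b,d$
outward. Let $C$ and $P$ result from $O$ by going from $a$ to $b$ and from $c$ to
$d$, respectively. If $c\to_q b$, let $R$ result from $O$ by going from $c$ to
$b$. Then we have three facts.
\begin{itemize}
\item Visits from $(O,a)$ or $(C,b)$ end only at these two pairs.
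\item Visits from $(O,c)$, $(P,d)$, or $(R,b)$, if $R$ exists, end only at these
pairs, and can end at any of them.
\item Visits from $(C,c)$ end only at $(C,c)$ or, if $c\to_{q'}a$, at port $a$ in
a unique configuration. Visits from the latter pair have the same two ends.
\end{itemize}

\paragraph{Case 2: $c\not\to_q b$.} The configurations $O,C,P$ form a gate. It is
leaky if $c\to_{q'}a$, and tight otherwise.

\paragraph{Case 3: $c\to_q b$ and $c\not\to_{q'}a$.} Here $(C,c)$ is dead. Take
two guarded copies, and connect $G_2.a$ to $G_1.a$ and $G_1.b$ to $G_2.c$. Let
ports $a,b,c,d$ be $G_2.b$, $G_2.d$, $G_1.c$, $G_1.d$, and put
\[
[\st{open}]=\{(O,C),(C,R)\},\qquad [\st{closed}]=\{(C,P)\},\qquad
[\st{passed}]=\{(P,C)\}.
\]
From port $a$ in $(O,C)$, the only route reaches $G_2.c$ in $(C,O)$. There it
branches to port $b$ in $(C,P)$ and to port $a$ in $(C,R)$. Visits from those two
ends explore the same tree. From port $c$ in $(O,C)$, or port $d$ in $(P,C)$, the
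agent can move between these two ends or go to $G_2.c$, which is dead. Finally,
port $c$ is dead whenever $G_1$ is in $C$. This is a tight gate.

\paragraph{Case 4: $c\to_q b$ and $c\to_{q'}a$.} The component of $(q,c)$ has at
least three locations, so $G$ is not deterministic and hence is abelian.
Therefore $q'\cdot ca=q\cdot cb$, and going from $c$ to $a$ takes $C$ to $R$.
Join ports $b$ and $c$ into one port $m$, and put
\[
[0]=\{C\},\qquad [1]=\{O,R\},\qquad [2]=\{P\}.
\]
From $m$, the guards admit the agent only at $c$ in $O$, and only at $b$ in $R$.
So the three facts give both links of a sequencer. From $(P,a)$, the guard at $d$
is inward, so the only other possible exits are $b$ and $c$. If neither is
available, $(2,a)$ is dead. Otherwise let $[3]$ consist of the resulting
configurations. In each of them, just one of the guards at $b,c$ is inward, namely
the one by which the agent left. So a visit from $m$ reenters the same component,
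and ends at $m$ in $[3]$ or at $a$ in $[2]$. This is a sequencer.
\end{proof}

\section{Admissible Gadgets that are not Matching-like Simulate a 1-toggle}
\label{sec:toggle}

In this section, we determine when the 1-toggles needed above can be built. Most
of the work concerns undirected abelian gadgets.

\subsection{Directed and Deterministic Gadgets}

\begin{lemma}\label{lem:directed}
An admissible gadget that is not undirected simulates a 1-toggle.
\end{lemma}

\begin{proof}
Suppose $a\to_{q_0}b$ and $b\not\to_{q_0}a$. Put $q_{i+1}=q_i\cdot ab$ for as
long as this is defined. The map $q\mapsto q\cdot ab$ is injective, and $q_0$ is
not in its image. So no state repeats, and the sequence ends at some $q_k$ with
$k\ge1$. Take $G_1$ in state $q_0$ and $G_2$ in state $q_{k-1}$, connect $G_1.b$
to $G_2.a$, and use ports $G_1.a$ and $G_2.b$. Now $G_1$ prevents crossing
backward, and crossing forward gives $(q_1,q_k)$. In that configuration $G_2$
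prevents crossing forward, and crossing backward restores $(q_0,q_{k-1})$.
\end{proof}

\paragraph{Doubling.} Suppose that $ab$ and $cd$ are edges of an undirected
admissible gadget in state $q$, where $a,b,c,d$ are distinct except that possibly
$d=b$. Let $S=\{a,b,d\}$, and let $\sigma$ be the permutation of $S$ that fixes
$a$ and exchanges $b$ with $d$. The \defn{double} consists of copies $G_1,G_2$,
with $G_1.x$ connected to $G_2.\sigma(x)$ for each $x\in S$. Its ports are
$G_1.c$ and $G_2.c$. The route
\begin{equation}\label{eq:route}
G_1{:}cd,\quad G_2{:}ba,\quad G_1{:}ab,\quad G_2{:}dc
\end{equation}
takes the configuration $(q\cdot dc,\ q\cdot ab)$ to $(q\cdot ab,\ q\cdot dc)$.
These will be the standard configurations of a 1-toggle, so (S1) holds and only
(S2) needs checking.

\begin{lemma}\label{lem:forced}
Suppose that $d\ne b$, that $ab$ and $cd$ are the only edges on $\{a,b,c,d\}$ in
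state $q$, and that $c$ has no neighbor in $S$ in state $q\cdot ab$. Then the
double simulates a 1-toggle.
\end{lemma}

\begin{proof}
Each step of \eqref{eq:route} uses the component of $(q,a)$ or of $(q,d)$. Each
of these contains just two of the four locations, so the route has no branches.
At either end of the route, the opposite port belongs to a copy in state
$q\cdot ab$, and is therefore dead.
\end{proof}

\subsection{The Geometry of Undirected Abelian Gadgets}

Fix an undirected reversible abelian gadget with location set $L$, and fix an
initial state. A traversal from $a$ to $b$ has net flow $e_a-e_b\in\Z^L$. Let $F$
be the set of net flows of legal sequences. Each $v\in F$ determines a state, and
hence a graph $D_v$ on $L$. For $v\notin F$, let $D_v$ have no edges. Write
$N_v[a]$ for the set consisting of $a$ and its neighbors in $D_v$. By
\eqref{eq:comp},
\begin{equation}\label{eq:nbr}
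ab\in D_v\quad\Longrightarrow\quad N_{v+e_a-e_b}[b]=N_v[a].
\end{equation}
In particular, an edge $ab$ of $D_v$ is present along the whole line
$v+\Z(e_a-e_b)$, which we call an \defn{$ab$-line}.

For a set $S$ of three locations, an \defn{$S$-plane} is a translate of the
lattice of vectors supported on $S$ with sum zero. It is \defn{branching} if at
one of its points there are at least two edges within $S$.

\begin{lemma}\label{lem:plane}
A branching $S$-plane can be identified by a translation with
$\{u\in\Z^S:\sum_x u_x=-1\}$ so that the following holds for some integer
$n\ge0$, its \defn{period}. For each $x\in S$, the other two locations of $S$ are
adjacent at $u$ if and only if $u_x\in n\Z$.
\end{lemma}

\begin{proof}
Let $S=\{a,b,c\}$, and give the coordinates $(-1,0,0)$ to a point where $ab$ and
$ac$ are edges. Edges persist along lines, so the edge opposite $x$ is present
exactly when $u_x$ lies in some set $I_x$. We have $0\in I_b\cap I_c$.

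Suppose that $i+j+k=0$ with $j\in I_b$ and $k\in I_c$. Then $ab$ and $ac$ are
edges at $(i-1,j,k)$. By \eqref{eq:nbr}, $bc$ is an edge at $(i,j-1,k)$, so
$i\in I_a$. Thus $-I_b-I_c\subseteq I_a$, and likewise for every permutation of
$S$. It follows that $0\in I_a$, and then that $I_x=-I_y$ for all $x\ne y$. So
the three sets are equal, and are closed under negation and addition.
\end{proof}

In a plane of period 1, every point carries a triangle on $S$. In a plane of
period 2, a point with three odd coordinates has no edge within $S$. Every other
point has exactly one odd coordinate, its \defn{center}, and its edges within $S$
are the two at the center. Two such points have the same center exactly when they
are congruent modulo 2.

Call the gadget \defn{tame} if, for every initial state, every branching plane
has period 1 or 2.

\begin{lemma}\label{lem:tame}
Suppose that the gadget is tame and $ab\in D_v$.
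\begin{enumerate}
\item[(a)] Moving from $v$ to $v\pm(e_a-e_b)$ exchanges the neighbors of $a$ and
$b$ outside $\{a,b\}$. Hence moving by $\pm2(e_a-e_b)$ preserves the edges at $a$
and $b$.
\item[(b)] If $cd\in D_v$ is disjoint from $ab$, and each of $a,b$ has a neighbor
in $\{c,d\}$, then $cd$ is an edge at $v\pm2(e_a-e_b)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $c$ is adjacent to $a$ or $b$ at either point, then the $\{a,b,c\}$-plane
through $v$ is branching. In period 1, $c$ is adjacent to both at both points. In
period 2, the center moves from one of $a,b$ to the other.

(b) Name $c,d$ so that $ac\in D_v$. The $\{b,c,d\}$-plane and the
$\{a,b,c\}$-plane through $v$ are both branching. So $cd$ and $ac$ are both edges
at $w=v\pm2(e_c-e_b)$. Then the $\{a,c,d\}$-plane through $w$ is branching, so
$cd$ is an edge at $w\pm2(e_a-e_c)=v\pm2(e_a-e_b)$.
\end{proof}

\subsection{Building the 1-toggle}

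We return to the double, now taken at the state of a point $v\in F$. Let $Z$ be
the set of points reachable from $v$ by traversals within $S=\{a,b,d\}$, and let
$\delta=e_a-e_b$. An \defn{exit} is a pair $(u,x)$ with $u\in Z$, $x\in S$, and
$cx\in D_u$. Congruence modulo $0$ means equality.

\begin{lemma}\label{lem:double}
The double simulates a 1-toggle if, for some $n\ge0$,
\begin{enumerate}
\item[(i)] every exit $(u,x)$ satisfies $u+e_x\equiv v+e_d\pmod n$; and
\item[(ii)] $\delta+e_x\not\equiv e_d\pmod n$ for every $x\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $[0]$ consist of the configurations in which $G_1$ is at $u+e_x-e_c$ for some
exit $(u,x)$, and $G_2$ is at a point of $Z$ congruent to $v+\delta$. Define
$[1]$ by exchanging the copies. These sets contain the standard configurations.
By (i) and (ii), a point congruent to $v+\delta$ belongs to no exit. So the port
$G_2.c$ is dead in $[0]$.

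Suppose the agent enters at $G_1.c$ in $[0]$. Whenever it stands at the node of
$G_1.x$ for some $x\in S$, the copies are at points $v+g$ and $v+h$ of $Z$ with
\[
g+\sigma h+e_x\equiv e_a\pmod n .
\]
Indeed, on its first arrival we have $g+e_x\equiv e_d$ by (i), and
$\sigma h\equiv\sigma\delta=e_a-e_d$. Traversals within $S$ of either copy leave
the left side unchanged.

If the agent leaves through $G_1.c$, then (i) gives $g+e_x\equiv e_d$. Hence
$h\equiv\delta$, and the visit ends in $[0]$. Applying $\sigma$ to the displayed
congruence exchanges the roles of the copies, so a visit that leaves through
$G_2.c$ ends in $[1]$. Visits that start in $[1]$ are symmetric.
\end{proof}

\begin{theorem}\label{thm:toggle}
Every admissible gadget that is not matching-like simulates a 1-toggle.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:directed}, we may assume that the gadget is undirected.

\paragraph{Deterministic gadgets.} The graph of each state is a matching. Some
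traversal of an edge $ab$ changes the partner of another location $c$. Reversing
this traversal if necessary, it destroys an edge $cd$, and
Lemma~\ref{lem:forced} applies.

\paragraph{Abelian gadgets that are not tame.} Take a branching
$\{a,b,c\}$-plane of period $n\notin\{1,2\}$. Form the double with $d=b$ at the
point $v=(0,-1,0)$. Then $Z$ consists of the points $v+k\delta=(k,-1-k,0)$. There
is an exit at $b$ exactly when $k\equiv0\pmod n$, and at $a$ exactly when
$k\equiv-1\pmod n$. Both satisfy (i). Condition (ii) says that $\delta$ and
$2\delta$ are nonzero modulo $n$, which is true. So Lemma~\ref{lem:double}
applies.

\paragraph{Tame gadgets.} There is a traversal from $v$ to $v'=v+e_a-e_b$ that
changes the neighbors of another location $c$, adjacent to neither $a$ nor $b$ at
$v$. By Lemma~\ref{lem:tame}(a), $c$ is adjacent to neither at $v'$. Reversing
the traversal if necessary, there is a fourth location $d$ with
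$cd\in D_v\setminus D_{v'}$. If $d$ is adjacent to neither $a$ nor $b$ at $v$,
then Lemma~\ref{lem:forced} applies. Otherwise the $S$-plane through $v$ is
branching, and we apply Lemma~\ref{lem:double} with $n=2$. Condition (ii) holds
because $a,b,d$ are distinct. It remains to prove (i).

For $u\in Z$ and $x\in S$, call $u+e_x$ a \defn{room}, and call it \defn{open} if
$(u,x)$ is an exit. This is well defined. If $u+e_x=u'+e_{x'}$ with $x\neq x'$,
then $xx'\in D_u$ by the description of planes of period 1 and 2, and
\eqref{eq:nbr} applies. Modulo 2 there are four classes of rooms, represented by
\[
v+e_a,\qquad v+e_b,\qquad v'+e_d,\qquad v+e_d .
\]
Only the last representative is open. We must show that the first three classes
contain no open room.

Suppose that $x$ is adjacent at $u$ to both other members $y,z$ of $S$. By
Lemma~\ref{lem:tame}(a), translations by $\pm2(e_x-e_y)$ and $\pm2(e_x-e_z)$
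preserve the neighbors of $x$. So either all rooms congruent to $u+e_x$ are open,
or none is. This finishes the proof in period 1. In period 2, it handles the
class in which $x$ is the center of $u$. No room of that class is open, because
the center of $v$ is $a$ or $b$.

In period 2, the other three classes correspond to the three directions of lines.
The class of the direction $xy$ consists of the rooms $u+e_y$ with center $x$,
and the rooms $u+e_x$ with center $y$. By Lemma~\ref{lem:tame}(a), along any one
$xy$-line either all these rooms are open or none is. Call the line open in the
first case.

Suppose that an open $xy$-line and an open $xz$-line exist, with $y\ne z$. They
cross at a point $u$ with center $x$, and $D_u$ contains the 4-cycle $x,y,c,z$.
This cycle survives translation by $\pm2(e_x-e_y)$: three of its edges survive by
Lemma~\ref{lem:tame}(a), and $cz$ survives by Lemma~\ref{lem:tame}(b). By
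symmetry, it also survives translation by $\pm2(e_x-e_z)$. So it is present at
every point with center $x$, and two whole classes of rooms are open. But only
one representative is open. Hence all open lines have the same direction, namely
that of the class of $v+e_d$. This proves (i).
\end{proof}

\section{Matching-like Gadgets are in P}\label{sec:match}

In this section, we show that an admissible matching-like gadget needs to
remember only the parity of the flow at each location, and that these parities
satisfy an exchange axiom.

\subsection{Even Delta-matroids}

A nonempty family $\M$ of subsets of a finite set is an \defn{even delta-matroid}
if, for all $X,Y\in\M$ and $a\in X\sd Y$, there is $b\in(X\sd Y)\setminus\{a\}$
with $X\sd\{a,b\}\in\M$. Identifying sets with Boolean vectors makes $\M$ a
Boolean relation. All parity constraints are even delta-matroids.

\begin{theorem}[{\cite[Theorem 8]{KKR}}]\label{thm:kkr}
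Fix a finite set of even delta-matroid relations. Satisfiability of Boolean
constraints from this set, with each variable in exactly two constraints, can be
decided in polynomial time.
\end{theorem}

\begin{lemma}\label{lem:delta}
For every admissible matching-like gadget and initial state, there is an even
delta-matroid $\M\ni\emptyset$ on its locations with the following property.
After any legal sequence, the set $X$ of locations with odd net flow is in $\M$,
and a traversal from $a$ to $b\ne a$ is available if and only if
$X\sd\{a,b\}\in\M$.
\end{lemma}

\begin{proof}
We refer to the second half of the definition of matching-like as
\defn{locality}. If the gadget is deterministic, its graph is a matching, which
by locality never changes. The unions of edges of this matching form the required
family. So assume that the gadget is abelian. It is tame, because in a plane of
period $n\notin\{1,2\}$ the step from $(1,-2,0)$ to $(0,-1,0)$ violates locality.

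\paragraph{Step 1: if $ab\in D_v$ and $t=\pm2(e_a-e_b)$, then $D_{v+t}=D_v$.}
By symmetry, it suffices to show that each edge of $D_v$ survives. Edges at $a$
or $b$ survive by Lemma~\ref{lem:tame}(a). Let $cd$ be an edge disjoint from
$ab$. If $c$ or $d$ has no neighbor in $\{a,b\}$, apply locality twice. If each
of $a,b$ has a neighbor in $\{c,d\}$, apply Lemma~\ref{lem:tame}(b).

In the remaining case, up to exchanging $a$ and $b$, the locations $a,c,d$ form a
triangle and $b$ is adjacent to neither $c$ nor $d$. The triangle lies in a plane
of period 1, so it is also present at $w=v+e_c-e_d$. By locality, $ab\in D_w$. By
Lemma~\ref{lem:tame}(a), $ac$ and $ad$ are edges at both $v+t$ and $w+t$. These
points lie in one $\{a,c,d\}$-plane and are not congruent modulo 2, so that plane
cannot have period 2. It has period 1, and so $cd\in D_{v+t}$.

\paragraph{Step 2: for $v\in F$, the graph $D_v$ depends only on $v$ modulo 2.}
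By locality, a traversal changes no edge at a location outside the connected
component of $D_v$ where it takes place. The same is true of its reverse. So all
the graphs $D_v$ with $v\in F$ have the same connected components, and each
$v\in F$ sums to zero on each of them. If $v,w\in F$ are congruent modulo 2, then
$(w-v)/2$ is therefore an integer combination of vectors $e_a-e_b$ with
$ab\in D_v$. Repeating Step 1 gives $D_w=D_v$.

Let $\M$ be $F$ reduced modulo 2, viewed as a family of sets. Each $X\in\M$ has a
graph $D_X$, and each edge $ab\in D_X$ gives a \defn{step} from $X$ to
$X\sd\{a,b\}$. Steps are reversible and connect $\M$. By \eqref{eq:nbr}, two
consecutive steps that share a location can be replaced by at most one step.

\paragraph{Step 3: consecutive disjoint steps $ab,cd$ from $X$ can be replaced by
two steps, with the same result, of which the first uses $c$.}
Let $X'=X\sd\{a,b\}$. First suppose that $c$ has a neighbor in $\{a,b\}$ at $X$,
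say $a$. At $X'$, the location $c$ is adjacent to $d$, and to $b$ by
\eqref{eq:nbr}. By \eqref{eq:nbr} again, $bd$ is an edge at
$X'\sd\{b,c\}=X\sd\{a,c\}$. So we can use the steps $ca,bd$.

Now suppose that $c$ has no such neighbor. Then $cd\in D_X$ by locality. If $d$
has no neighbor in $\{a,b\}$ either, locality shows that the steps $cd,ab$ are
legal. Otherwise, say $da\in D_X$. The first case, applied to $d$, gives the
steps $da,bc$. Since $c$ is adjacent to $d$ at $X$, the first case now applies to
$c$ and this new pair of steps.

\paragraph{Step 4: the exchange axiom.}
This is a local-to-global argument of a kind familiar from basis graphs of
matroids \cite{Maurer}. Take a shortest sequence of steps from $X$ to $Y$. In any
such sequence, consecutive steps are disjoint. By Step 3, we can move any use of
a location one step earlier, keeping the sequence shortest. No location is used
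twice, since otherwise we could move its second use next to its first. So the
steps partition $X\sd Y$ into pairs, and any $a\in X\sd Y$ can be moved into the
first step. This proves the exchange axiom. It also shows that if
$X\sd Y=\{a,b\}$, then $ab\in D_X$.
\end{proof}

\subsection{Proof of Containment in P}

\begin{theorem}\label{thm:p}
1-player motion planning with a finite set of admissible matching-like gadgets is
in P.
\end{theorem}

\begin{proof}
Assume $s\ne t$, and let $\M_g$ be the family that Lemma~\ref{lem:delta} gives
for the copy $g$. A \defn{solution} is a choice of $Y_g\in\M_g$ for every $g$,
such that $\bigcup_gY_g$ has an odd number of locations in $s$ and in $t$, and an
even number in every other node. The parities of a walk from $s$ to $t$ form a
solution.

Conversely, fix a solution. Suppose the agent has reached a node $p\ne t$, with
current parities $X_g$. Then $\bigcup_g(X_g\sd Y_g)$ has an odd number of
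locations in $p$. Pick one, say $a\in X_g\sd Y_g$. By the exchange axiom and
Lemma~\ref{lem:delta}, the agent can traverse $g$ from $a$ to another location of
$X_g\sd Y_g$. This decreases $\sum_g|X_g\sd Y_g|$ by two, so the agent eventually
reaches $t$.

To decide whether a solution exists, use one Boolean variable for each location.
It occurs in the constraint of its gadget and in the parity constraint of its
node. Replace each long parity constraint by a chain of ternary ones, whose new
variables also occur twice. Then apply Theorem~\ref{thm:kkr}.
\end{proof}

Every gadget that belongs to this case and not to the first can express a
matching problem in nonbipartite graphs.

\begin{corollary}\label{cor:matching}
Let $G$ be admissible and matching-like, but not path-like. The following problem
reduces in logarithmic space to 1-player motion planning with $G$: given a graph
of maximum degree three and a matching that misses only the vertices $s$ and $t$,
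decide whether the graph has a perfect matching.
\end{corollary}

\begin{proof}
The graph of $G$ must change under some traversal, so $G$ is abelian and tame. If
no plane had period 2, every $D_v$ would be a disjoint union of cliques, and by
Step 2 the graph would never change. So some plane has period 2. On the three
locations of that plane, $G$ acts as the matching gadget, with the center as its
state.

We may assume that $s$ and $t$ are not adjacent. Put a matching gadget at each
matched vertex, centered on its matched edge. Connect the gadgets along the
edges, and let $s$ and $t$ be nodes. A solution in the sense above is then an
edge set with odd degree at $s$ and $t$, and degree one elsewhere. A perfect
matching is such a set. Conversely, the symmetric difference of such a set with
the given matching contains an augmenting path from $s$ to $t$.
\end{proof}

\section{Proof of the Classification}\label{sec:final}

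In this section, we combine the previous results. We first check that the
constructions starting from a sequencer can be drawn in the plane.

\begin{lemma}\label{lem:planar}
With reflections allowed, a sequencer and the 1-toggle simulate the locking
2-toggle by a planar construction with all ports on the outer face.
\end{lemma}

\begin{proof}
The construction in Lemma~\ref{lem:seq} is a tree, with ports $b,c$ on one
sequencer and ports $a,d$ on the other. By reflecting one sequencer, we obtain
gates with either cyclic order $(a,b,c,d)$ or $(a,c,b,d)$. The construction in
Lemma~\ref{lem:tight} is planar whenever $a$ and $d$ are consecutive. So we are
done if these gates are tight.

Suppose they are leaky. Figure~\ref{fig} is planar using the first order for $G$
and $K$, and the second order for $H$. Either order works for $M$, which has only
three connected locations. The result is a tight gate $T$ with cyclic order
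$(a,b,d,c)$. Add a closed leaky gate $J$ of the second order. Connect $J.a$ to
$T.c$ and $T.d$ to $J.c$, and use $J.b$ and $J.d$ as the new ports $c$ and $d$.
An agent entering at $J.b$ opens $J$, and then either retreats or passes through
$T$ and $J$ in turn. So this is again a tight gate. It is planar, and its cyclic
order is $(a,b,c,d)$.
\end{proof}

This lemma assumes nothing about the unspecified pairs, so it can also be applied
to puzzles that have irreversible moves.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first two cases are Theorems~\ref{thm:nl} and~\ref{thm:p}. In the third case,
some gadget is not matching-like, and by Theorem~\ref{thm:toggle} it simulates a
1-toggle. Also some gadget is not path-like, so by Theorem~\ref{thm:hard} the set
$\mathcal G$ simulates the locking 2-toggle. Theorem~\ref{thm:dhl} gives
PSPACE-completeness.

Now suppose that every gadget has at most three locations. The 1-toggle then
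comes from Lemma~\ref{lem:directed} or from a double with $d=b$, and both
constructions are planar. Only Case 1 of Theorem~\ref{thm:hard} can occur, and it
gives a planar sequencer. Lemma~\ref{lem:planar} and the planar part of
Theorem~\ref{thm:dhl} complete the proof.
\end{proof}

\begin{corollary}
For a finite set of reversible deterministic gadgets whose transitions join
distinct locations, 1-player motion planning is in NL if all the gadgets are
path-like, and is PSPACE-complete otherwise.
\end{corollary}

\begin{proof}
No traversal changes the graph of a deterministic matching-like gadget, so such a
gadget is path-like.
\end{proof}

\section{Open Problems}

The classification suggests three further questions.
\begin{enumerate}
\item Does Theorem~\ref{thm:main} hold in the plane for gadgets with four or more
locations? Our constructions can require crossings for some cyclic orders.
\item What happens for reversible gadgets that are not admissible? If each
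component contains each location at most once, then Section~\ref{sec:hard} needs
admissibility only in Case 4. Gadgets that let the agent choose the next state,
as optional pulling does in \cite{Pull}, seem to require further ideas.
\item Is the matching-like case in NL? By Corollary~\ref{cor:matching}, this
would put the augmenting-path problem stated there in NL.
\end{enumerate}

\end{document}
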